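# A Separation Argument for the Second Order Asymptotic Criterion in Quasiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Hadjisavvas, Lara and Montenegro used first and second order asymptotic functions to characterize when a proper, lower semicontinuous and quasiconvex function on $\mathbb{R}^n$ has a nonempty and compact set of minimizers. We give a short proof of their theorem, based on separation, with no minimizing sequences and no extraction of limit directions. One dichotomy yields both implications of both versions of the theorem. In the version involving the relative interior of the domain, continuity on the domain is weakened to the requirement that the infimum over the relative interior be the global infimum. The same idea proves their closed image theorem for continuous quasiconvex vector mappings, under their condition on half-lines and a weaker symmetry condition.

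**Keywords** Quasiconvexity · Asymptotic functions · Second-order asymptotic functions · Barrier cones · Existence of minimizers

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

Whether a function attains its infimum on an unbounded set depends on what it does far from the origin. For a proper, lower semicontinuous (lsc) and convex function on $\mathbb{R}^n$, the set of minimizers is nonempty and compact exactly when the asymptotic function is positive in all nonzero directions. For quasiconvex functions this test is too coarse, as $\sqrt{|x|}$ shows. Flores-Bazán, Hadjisavvas, Lara and Montenegro [1, Theorems 3.2 and 3.3] recovered a characterization, for proper lsc quasiconvex functions, by adding a second order test in the directions where the asymptotic function vanishes. We regard this as the main result of [1].

Their proof follows an unbounded minimizing sequence to a limit direction, and treats necessity by separate arguments. We look instead at the linear functionals that are bounded above on some nonempty sublevel set. Since sublevel sets are nested, these functionals form a convex cone. If the cone is the whole space, a sublevel set lies in a box. If not, the cone lies in a half-space, whose outer normal is a direction along which the function never increases. Both sides of the characterization are true in the first case and false in the second.

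Section 2 fixes the notation, states the two textbook separation facts that we use, and proves the only lemma needed. Section 3 contains the proof of the characterization, followed by a proof of the closed image theorem [1, Theorem 3.1]. No result of [1] is used in these proofs.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $\mathbb{R}^n$, $e_1,\dots,e_n$ for the canonical basis, and $\operatorname{ri}K$ for the relative interior of $K$. A function $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper if $\operatorname{dom}f:=\{x: f(x)<+\infty\}$ is nonempty. It is lsc and quasiconvex if and only if all the sets $S_\lambda(f):=\{x: f(x)\le\lambda\}$, $\lambda\in\mathbb{R}$, are closed and convex. Its set of global minimizers is denoted by $\operatorname{argmin}f$.

### 2.1 Asymptotic Cones and Functions

The asymptotic cone $K^\infty$ of $K\subseteq\mathbb{R}^n$ consists of all limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. The asymptotic function of a proper function $f$ is

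$$f^\infty(u):=\inf\Big\{\liminf_{k\to+\infty}\frac{f(x_k)}{t_k}:\ t_k\to+\infty,\ \frac{x_k}{t_k}\to u\Big\};$$

see [2]. Three properties can be read off this formula:

- (P1) If $f$ is bounded from below, then $f^\infty\ge0$.
- (P2) If $f$ is bounded from above on $\{x+su: s>0\}$, then $f^\infty(u)\le0$ (take $x_k=x+ku$, $t_k=k$).
- (P3) If $f^\infty(u)<+\infty$, then $u\in(\operatorname{dom}f)^\infty$.

We also use the first order function of [3],

$$f_q^\infty(u):=\sup_{x\in\operatorname{dom}f,\ s>0}\frac{f(x+su)-f(x)}{s}.$$

The two second order functions of [1] differ only in the set of base points, so we treat that set as a parameter.

**Definition 2.1** Let $f$ be proper and $\emptyset\ne D\subseteq\operatorname{dom}f$. For $u\ne0$ with $f^\infty(u)$ finite and $v\in\mathbb{R}^n$, put

$$f_D^{\infty2}(u;v):=\sup_{x\in D,\ s>0}\ \inf_{t>0}\frac{f(x+tu+sv)-tf^\infty(u)-f(x)}{s},$$

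and let $\widetilde R_D:=\{0\}\cup\{u\ne0:\ f^\infty(u)=0,\ f_D^{\infty2}(u;u)=0\}$.

The choice $D=\operatorname{dom}f$ gives $f_q^{\infty2}$ and $\widetilde R_q$ of [1], and $D=\operatorname{ri}\operatorname{dom}f$ gives $f_{qi}^{\infty2}$ and $\widetilde R_{qi}$. We only need the case $f^\infty(u)=0$ and $v=u$, in which

$$f_D^{\infty2}(u;u)=\sup_{x\in D,\ s>0}\ \inf_{t>0}\frac{f(x+(s+t)u)-f(x)}{s}.\tag{1}$$

Placing the origin in $\widetilde R_D$ by convention does not affect the results. Indeed, if $f$ has a minimizer, then $f^\infty(0)=0$ by (P1) and (P2), and the right-hand side of (1) vanishes at $u=0$.

### 2.2 Nested Families of Unbounded Sets

We use two standard forms of the separation theorem in $\mathbb{R}^n$ [4, Theorem 11.5 and Corollary 11.7.3]:

- (S1) A closed convex set is the intersection of the closed half-spaces containing it.
- (S2) If $B\ne\mathbb{R}^n$ is a convex cone, there is $u\neq0$ such that $\langle p,u\rangle\le0$ for all $p\in B$.

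The content of the next lemma is classical. It is usually obtained from recession cones and the compactness of the unit sphere; see [4, Section 8], and [5] for asymptotic directions of nested sets. The idea of the proof below comes from the polarity between barrier cones and recession cones [4, Corollary 14.2.1], applied here to a whole family at once.

**Lemma 2.1** *Let $\mathcal A$ be a nonempty family of unbounded subsets of $\mathbb{R}^n$, totally ordered by inclusion. Then there is $u\ne0$ such that every closed convex set $C$ containing a member of $\mathcal A$ satisfies $C+su\subseteq C$ for all $s>0$.*

*Proof* Let $B$ be the set of $p\in\mathbb{R}^n$ such that $\langle p,\cdot\rangle$ is bounded from above on some member of $\mathcal A$. Among finitely many members there is a smallest one. Hence $B$ is a convex cone, and it cannot contain all of $\pm e_1,\dots,\pm e_n$, since some member would then be bounded. Take $u$ as in (S2).

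If a half-space $\{y:\langle p,y\rangle\le\alpha\}$ contains $C$, then $p\in B$. Thus $\langle p,u\rangle\le0$, and adding $su$ maps the half-space into itself. By (S1), the same is true of $C$. $\square$

## 3 Applications

We apply Lemma 2.1 first to the sublevel sets of one function, and then to a joint sublevel set of several functions.

### 3.1 Characterizing Nonemptiness and Compactness of the Solution Set

Besides the second order criterion of [1], several first order criteria are known for lsc quasiconvex functions. One uses $f_q^\infty$ [3, Theorem 4.7]. Other asymptotic functions were introduced for quasiconvex minimization in [6,7], the one in [6] being built from the asymptotic cones of the sublevel sets. A recent sufficient condition for a wider class of functions [8, Theorem 12] is again proved by normalizing unbounded sequences. None of these results is needed here.

**Theorem 3.1** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, lsc and quasiconvex, and let $D\subseteq\operatorname{dom}f$ satisfy $\inf_Df=\inf_{\mathbb{R}^n}f$. Then $\operatorname{argmin}f$ is nonempty and compact if and only if the following three conditions hold:*

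- (a) $f^\infty(u)\ge0$ *for all* $u\ne0$;
- (b) $f_D^{\infty2}(u;u)\ge0$ *for all nonzero* $u\in(\operatorname{dom}f)^\infty$ *with* $f^\infty(u)=0$;
- (c) $\widetilde R_D=\{0\}$.

*Proof* By (P3), conditions (a)–(c) together say that

$$\text{for each }u\ne0:\qquad f^\infty(u)>0,\quad\text{or}\quad f^\infty(u)=0\ \text{ and }\ f_D^{\infty2}(u;u)>0.\tag{2}$$

The sets $S(x):=S_{f(x)}(f)$, $x\in D$, are closed, convex and nested. Their intersection is $\operatorname{argmin}f$, because $\inf_Df=\inf_{\mathbb{R}^n}f$. We show that both sides of the equivalence hold if one of these sets is bounded, and that both fail otherwise.

*Case 1: $S(x)$ is bounded for some $x\in D$.* By the Weierstrass theorem on the compact set $S(x)$, $\operatorname{argmin}f$ is nonempty and compact. In particular, $f^\infty\ge0$ by (P1). Given $u\ne0$, choose $s>0$ with $x+su\notin S(x)$, that is, $f(x+su)>f(x)$. For every $t>0$, quasiconvexity gives

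$$f(x+su)\le\max\{f(x),\,f(x+(s+t)u)\},$$

so $f(x+(s+t)u)\ge f(x+su)$. If $f^\infty(u)=0$, then (1) yields

$$f_D^{\infty2}(u;u)\ge\frac{f(x+su)-f(x)}{s}>0.$$

Thus (2) holds.

*Case 2: $S(x)$ is unbounded for every $x\in D$.* Lemma 2.1 provides $u\ne0$ such that $S(x)+su\subseteq S(x)$ for all $x\in D$ and $s>0$. The intersection $\operatorname{argmin}f$ inherits this property, so it is empty or unbounded. Moreover, $f(x+su)\le f(x)$ for all $x\in D$ and $s>0$. Hence $f^\infty(u)\le0$ by (P2), and if $f^\infty(u)=0$, then $f_D^{\infty2}(u;u)\le0$ by (1). Thus (2) fails. $\square$

Both characterizations of [1] are special cases. Properness, although not repeated in [1, Theorem 3.3], is part of the definition of $f_q^{\infty2}$ there.

**Corollary 3.1** ([1, Theorems 3.3 and 3.2]) *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be proper, lsc and quasiconvex.*

- (i) *The set $\operatorname{argmin}f$ is nonempty and compact if and only if* (a)–(c) *hold with $f_q^{\infty2}$ and $\widetilde R_q$.*
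- (ii) *If $f$ is continuous on $\operatorname{dom}f$, the same is true with $f_{qi}^{\infty2}$ and $\widetilde R_{qi}$.*

*Proof* For (i), take $D=\operatorname{dom}f$. For (ii), take $D=\operatorname{ri}\operatorname{dom}f$. This set is dense in the convex set $\operatorname{dom}f$ [4, Theorem 6.3], so continuity gives $\inf_Df=\inf_{\mathbb{R}^n}f$. $\square$

*Remark 3.1* (i) The use of quasiconvexity along a half-line in Case 1 also occurs in [1]. The simplification lies in the rest of the argument. In [1], sufficiency requires normalizing a minimizing sequence, extracting a limit direction, passing to the limit in convex combinations, and repeating the reasoning to bound $\operatorname{argmin}f$. Necessity uses a separate proposition for (b) and a different argument for (c) in each of the two theorems. Here Lemma 2.1 and one dichotomy replace all of these steps.

(ii) With $D=\operatorname{dom}f$, Case 1 gives $f_q^\infty(u)>0$ for all $u\ne0$, while Case 2 gives some $u\neq0$ with $f_q^\infty(u)\le0$. So the proof also establishes the first order criterion [3, Theorem 4.7].

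The hypothesis on $D$ cannot be dropped, and for $D=\operatorname{ri}\operatorname{dom}f$ it is strictly weaker than continuity on the domain.

*Example 3.1* (i) On $\mathbb{R}$, let $f(0)=0$, $f(x)=1$ for $x>0$, and $f(x)=+\infty$ for $x<0$. This function is lsc and quasiconvex, with $\operatorname{argmin}f=\{0\}$. For $D=\operatorname{ri}\operatorname{dom}f$ we have $\inf_Df=1$ and $f^\infty(1)=f_D^{\infty2}(1;1)=0$, so (c) fails.

(ii) On $\mathbb{R}^2$, let

$$f(x_1,x_2):=\begin{cases}\min\{1,\ x_1+x_2^2/x_1\},&\text{if }x_1>0,\\ 0,&\text{if }x_1=x_2=0,\\ 1,&\text{if }x_1=0,\ x_2\ne0,\\ +\infty,&\text{if }x_1<0.\end{cases}$$

Here $S_\lambda(f)=\{x: x_1^2+x_2^2\le\lambda x_1\}$ for $0\le\lambda<1$, and $S_\lambda(f)=\{x: x_1\ge0\}$ for $\lambda\ge1$. Thus $f$ is lsc and quasiconvex. Its restriction to $\operatorname{dom}f$ is discontinuous at the origin, but its infimum over $\operatorname{ri}\operatorname{dom}f$ is $0$. Theorem 3.1 applies with $D=\operatorname{ri}\operatorname{dom}f$, whereas [1, Theorem 3.2] does not.

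### 3.2 Closed Images under Quasiconvex Vector Mappings

Sufficient conditions for the closedness of the image of a closed convex set under a vector mapping appear in [1, Theorem 3.1] and [6]. We keep from [1] the class of functions below and the reduction to an orthogonal complement. Lemma 2.1 replaces the analysis of unbounded sequences.

**Definition 3.1** ([1]) A function $f:\mathbb{R}^n\to\mathbb{R}$ belongs to $\mathcal C$ if, for all $x,u\in\mathbb{R}^n$, the function $s\mapsto f(x+su)$ on $]0,+\infty[$ is nonincreasing whenever it is bounded from above.

Recall that $K^\infty=\{u: K+su\subseteq K\text{ for all }s>0\}$ when $K$ is nonempty, closed and convex [2, Proposition 2.1.5].

**Theorem 3.2** *Let $K\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $F=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$ have continuous quasiconvex components belonging to $\mathcal C$. Put*

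$$L:=\{u\in K^\infty:\ (f_j)_q^\infty(u)\le0,\ j=1,\dots,m\}.$$

*If $L\subseteq-L$, then $F(K)$ is closed.*

*Proof* A vector $u$ lies in $L$ exactly when $K+su\subseteq K$ and $f_j(x+su)\le f_j(x)$ for all $s>0$, $x\in\mathbb{R}^n$ and $j$. Hence $L$ is a convex cone, and by hypothesis a subspace. Translation by an element of $L$ therefore preserves both $K$ and $F$, so $F(K)=F(K\cap L^\perp)$.

Fix $\lambda\in\mathbb{R}$, and suppose that the closed set

$$A_\lambda:=K\cap L^\perp\cap\bigcap_{j=1}^mS_\lambda(f_j)$$

is unbounded. Let $u\ne0$ be given by Lemma 2.1 for $\mathcal A=\{A_\lambda\}$. The closed convex sets $K$, $L^\perp$ and $S_\mu(f_j)$, $\mu\ge\lambda$, all contain $A_\lambda$. Thus $u\in K^\infty\cap L^\perp$, and

$$f_j(x+su)\le\max\{\lambda,f_j(x)\}\qquad\text{for all }x\in\mathbb{R}^n,\ s>0\text{ and }j.$$

Since $f_j\in\mathcal C$, the function $s\mapsto f_j(x+su)$ is nonincreasing, and continuity at $s=0$ gives $f_j(x+su)\le f_j(x)$. So $u\in L\cap L^\perp=\{0\}$, a contradiction.

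Therefore $A_\lambda$ is compact, and so is $F(A_\lambda)=F(K)\,\cap\,]-\infty,\lambda]^m$. Every convergent sequence in $F(K)$ lies in one of these compact sets, so $F(K)$ is closed. $\square$

*Remark 3.2* In [1, Theorem 3.1], the components are also assumed to be semistrictly quasiconvex, which for continuous functions implies quasiconvexity [9]. It is further assumed there that $L_j\subseteq-L_j$ for each $j$, where $L_j:=\{u\in K^\infty:(f_j)_q^\infty(u)\le0\}$. This implies $L\subseteq-L$, since $L=\bigcap_jL_j$. Hence Theorem 3.2 contains that result.

## 4 Conclusions

For a proper, lsc and quasiconvex function on $\mathbb{R}^n$, the second order criterion of [1] holds exactly when some nonempty sublevel set is bounded. When none is, separation produces one direction along which the function never increases, and this direction rules out both the criterion and a nonempty compact solution set. The argument proves the two characterizations of [1] together and shows that continuity serves only to preserve the infimum on the relative interior of the domain. It also gives the closed image theorem of [1]. The two separation facts are classical; what is offered here is the shorter route from them to these theorems.

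## References

1. Flores-Bazán, F., Hadjisavvas, N., Lara, F., Montenegro, I.: First- and second-order asymptotic analysis with applications in quasiconvex optimization. J. Optim. Theory Appl. 170, 372–393 (2016). Theorem numbers refer to the authors' manuscript.
2. Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)
3. Flores-Bazán, F., Flores-Bazán, Fernando, Vera, C.: Maximizing and minimizing quasiconvex functions: related properties, existence and optimality conditions via radial epiderivatives. J. Global Optim. 63, 99–123 (2015)
4. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
5. Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions. Math. Program. 110, 287–314 (2007)
6. Hadjisavvas, N., Lara, F., Martínez-Legaz, J.E.: A quasiconvex asymptotic function with applications in optimization. J. Optim. Theory Appl. 180, 170–186 (2019)
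7. Flores-Bazán, F., Hadjisavvas, N.: Zero-scale asymptotic functions and quasiconvex optimization. J. Convex Anal. 26, 1255–1276 (2019)
8. Alizadeh, M.H., Lara, F.: Existence results and KKT optimality conditions for generalized quasiconvex functions. arXiv:2602.12455 (2026)
9. Karamardian, S.: Strictly quasi-convex (concave) functions and duality in mathematical programming. J. Math. Anal. Appl. 20, 344–358 (1967)
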